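# Limits of subpopulation selection under the sample space partition condition in two-stage adaptive enrichment designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive enrichment designs use interim data to decide which patient subpopulations remain in a trial. Li, Stallard, Glimm and Kimani recently obtained a single closed-form uniformly minimum variance conditional unbiased estimator (UMVCUE) for a class $\mathcal D$ of selection rules, defined by a partition condition on the stage 1 sample space. We ask how well a rule in this class can select, assuming normal outcomes with known variance.

For scenarios that place the same total benefit on different candidate subpopulations, the probabilities of correct selection lie in the matching polytope of the candidates at every sample size, and every vertex is attained in the limit. In particular, no rule in $\mathcal D$ chooses between two such overlapping candidates better than a coin toss. Suppose there are $k$ equally prevalent subpopulations whose effects are drawn independently from a normal distribution centred at the threshold of clinical relevance. Then the class achieves a fraction between $k^{-1/2}$ and $2.16\,k^{-1/2}$ of the optimal expected gain.

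The same restriction protects the naive analysis. Given a minimum selected prevalence, we bound the error tail of the maximum likelihood estimator uniformly in the rule and in $k$, and find the exact asymptotic constant of the worst case. Finally, we characterise all rules for which the closed-form estimator is conditionally unbiased. They form a larger class, in which overlapping candidates can be distinguished.

*Key words*: Adaptive enrichment design; Matching polytope; Point estimation; Probability of correct selection; Selection bias; Subpopulation selection.

## 1 Introduction

When a trial is planned, several biomarkers may be plausible predictors of benefit, and the patient groups they define usually overlap. An adaptive enrichment design postpones the choice of target population to an interim analysis. Its selection rule should find the patients who benefit, and it should allow the effect in the selected population to be estimated reliably.

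The second requirement has been studied extensively. The conditional approach of Cohen and Sackrowitz (1989) was applied to particular enrichment rules by Kimani et al. (2015, 2018), among others. Li et al. (2026a) unified such results through a class $\mathcal D$ of rules. In this class a population is selected when its stage 1 sample mean lies between two thresholds determined by the unselected subpopulations. One formula gives the UMVCUE throughout the class.

Less is known about the first requirement. The thresholds may be arbitrary functions, so the condition looks mild for any one selection outcome. However, it must hold for all outcomes at once, and the selection regions must not intersect. To our knowledge, the consequences for the quality of selection have not been examined.

Related work concerns the damage that adaptation can do to a naive analysis. Worst-case type I error rates were derived for sample size modification by Proschan and Hunsberger (1995), and for multi-arm trials by Graf et al. (2014). Rosenblum (2013) widened naive confidence intervals in enrichment designs with two subpopulations, and Miller and Siegmund (1982) treated selection along a fixed chain of cutpoints. General bounds that count the candidates, or that measure the information in the choice (Russo and Zou, 2016), grow with the number of subpopulations even within $\mathcal D$.

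Leaving the interior of a selected region uninspected also underlies stopping sets (Zuyev, 1999) and the chiseling method of Cheng et al. (2025). A rule in $\mathcal D$ differs from these because it sees the mean of the selected region, and it need not shrink a region step by step.

In this work, we show that every rule in $\mathcal D$ obeys a packing inequality. From it we obtain the exact large-sample limits on correct selection among scenarios with equal total benefit (Theorem 2). We also obtain the order of the attainable gain under an exchangeable normal model (Theorem 5), and the asymptotically exact worst-case error tail of the naive estimator, given a minimum selected prevalence (Theorem 6). We then determine how far beyond $\mathcal D$ the closed-form UMVCUE remains valid (Theorem 7).

## 2 Problem Definition

### 2.1 Setting and notation

We use the model of Li et al. (2026a). There are $k$ disjoint subpopulations, indexed by $\mathcal K=\{1,\dots,k\}$. They have known prevalences $p_m>0$, which sum to one, and treatment effects $\boldsymbol\Delta=(\Delta_m)\in\mathbb R^k$.

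For non-empty $\mathcal I\subseteq\mathcal K$, write $p_{\mathcal I}=\sum_{m\in\mathcal I}p_m$ and $\mathcal I'=\mathcal K\setminus\mathcal I$, and let $\mathbf 1_{\mathcal I}$ be the indicator vector of $\mathcal I$. For $\boldsymbol x\in\mathbb R^k$, the scalar $x_{\mathcal I}=\sum_{m\in\mathcal I}p_mx_m/p_{\mathcal I}$ is the weighted mean, and the bold $\boldsymbol x_{\mathcal I}$ is the subvector.

Stage 1 recruits $n_1p_m$ patients from subpopulation $m$. If the index set $\mathcal E$ is selected, stage 2 recruits $n_2p_m/p_{\mathcal E}$ patients from each $m\in\mathcal E$. Randomisation is 1:1, and outcomes are normal with known variance $\sigma^2$. The totals $n_1$ and $n_2$ are fixed, and subgroup sample sizes are not rounded. Put
$$\tau=2\sigma/\sqrt{n_1},\qquad \rho=n_2/n_1 .$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

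### 2.2 Definition of the statistics

The data are the stage-wise mean differences between the arms. In stage 1 these are independent, with $X_{m,1}\sim N(\Delta_m,\tau^2/p_m)$. Given stage 1 and the selection of $\mathcal E$, the stage 2 differences are independent, with $X_{m,2}\sim N(\Delta_m,\tau^2p_{\mathcal E}/(\rho p_m))$ for $m\in\mathcal E$.

Let $r_{\mathcal E}=p_{\mathcal E}/\rho$. The maximum likelihood estimator (MLE) of $\Delta_{\mathcal E}$ and its naive standard error are
$$X_{\mathcal E}=\frac{r_{\mathcal E}X_{\mathcal E,1}+X_{\mathcal E,2}}{1+r_{\mathcal E}},\qquad v_{\mathcal E}=\frac{\tau}{\sqrt{p_{\mathcal E}+\rho}} .$$
We also use the scaled errors
$$W_{\mathcal E}=\frac{p_{\mathcal E}(X_{\mathcal E,1}-\Delta_{\mathcal E})}{\tau},\qquad Z_{\mathcal E}=\frac{X_{\mathcal E}-\Delta_{\mathcal E}}{v_{\mathcal E}} .$$
The variable $W_{\mathcal E}$ is $N(0,p_{\mathcal E})$ and is additive over disjoint sets. We set $p_\varnothing=W_\varnothing=0$.

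### 2.3 Interim subpopulation selection rule

A selection rule is a Borel map $D$ from $\mathbb R^k$ to the subsets of $\mathcal K$, where $\varnothing$ means stopping. We abbreviate the random set $D(\boldsymbol X_{\mathcal K,1})$ to $D$. The rule belongs to $\mathcal D$ if, for every non-empty $\mathcal E$,
$$D(\boldsymbol x)=\mathcal E\iff x_{\mathcal E}\in I_{\mathcal E}(\boldsymbol x_{\mathcal E'}),\tag{1}$$
where $I_{\mathcal E}(\boldsymbol x_{\mathcal E'})$ is an interval, possibly empty or unbounded.

Let $L$ and $U$ be the endpoints of $I_{\mathcal E}(\boldsymbol X_{\mathcal E',1})$. Theorem 1 of Li et al. (2026a) states that, for $D\in\mathcal D$, the UMVCUE of $\Delta_{\mathcal E}$ given $D=\mathcal E$ is
$$X_{\mathcal E}+v_{\mathcal E}\sqrt{r_{\mathcal E}}\;\frac{\phi\{(U-X_{\mathcal E})/\varsigma\}-\phi\{(L-X_{\mathcal E})/\varsigma\}}{\Phi\{(U-X_{\mathcal E})/\varsigma\}-\Phi\{(L-X_{\mathcal E})/\varsigma\}},\qquad \varsigma=\frac{v_{\mathcal E}}{\sqrt{r_{\mathcal E}}}.\tag{2}$$

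A *packing* is a family, possibly empty, of pairwise disjoint non-empty subsets of $\mathcal K$. Let $\mathcal A$ be a family of non-empty candidate sets. Its *matching polytope* $\mathcal M(\mathcal A)\subseteq[0,1]^{\mathcal A}$ is the convex hull of the indicator vectors of the packings contained in $\mathcal A$.

## 3 Examples of subpopulation selection rules

### 3.1 Rules in class $\mathcal D$

Suppose that $\{D=\mathcal E\}$ is an intersection of linear inequalities in the stage 1 means of sets that either contain $\mathcal E$ or are disjoint from it. Then (1) holds for $\mathcal E$, because each such mean is an affine function of $x_{\mathcal E}$ once $\boldsymbol x_{\mathcal E'}$ is fixed.

This criterion covers three kinds of rule:

- picking the winner among the members of a fixed packing, with ties broken in a fixed order;
- selecting the largest member of a fixed chain whose mean reaches a threshold, as in Kimani et al. (2018);
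- cutting the range of the overall mean into intervals and assigning a different set to each interval.

The last example shows that a rule in $\mathcal D$ can give equal probability to all $2^k-1$ non-empty sets at a given $\boldsymbol\Delta$. The limits below therefore do not come from a shortage of possible outcomes.

### 3.2 A rule that uses contrasts

Fix $\eta>0$ and a threshold $\Delta_*$. The rule $D_\eta$ selects a non-empty set $\mathcal E$ if
$$\max_{m,m'\in\mathcal E}|X_{m,1}-X_{m',1}|\le\eta\quad\text{and}\quad X_{\mathcal E,1}>\max\Big\{\Delta_*,\ \eta+\max_{m\in\mathcal E'}X_{m,1}\Big\},$$
where an empty maximum is $-\infty$. It stops if no set qualifies.

At most one set qualifies. Every sample mean inside a qualifying set exceeds every sample mean outside it, so two qualifying sets would be nested, say $\mathcal E\subsetneq\mathcal I$. For $m\in\mathcal I\setminus\mathcal E$, the first condition for $\mathcal I$ gives $X_{\mathcal E,1}-X_{m,1}\le\eta$. This contradicts the second condition for $\mathcal E$.

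## 4 Methodology

### 4.1 Probability of correct selection

**Lemma 1.** *Let $D\in\mathcal D$, $\boldsymbol x\in\mathbb R^k$ and $c\in\mathbb R$. The non-empty sets $\mathcal E$ satisfying $D(\boldsymbol x+c\mathbf 1_{\mathcal E}/p_{\mathcal E})=\mathcal E$ form a packing.*

*Proof.* Suppose that two such sets $\mathcal E$ and $\mathcal I$ share an index $m$. Put $\boldsymbol y=\boldsymbol x+c\mathbf 1_{\{m\}}/p_m$. The vectors $\boldsymbol y$ and $\boldsymbol x+c\mathbf 1_{\mathcal E}/p_{\mathcal E}$ agree outside $\mathcal E$ and have the same weighted mean on $\mathcal E$. By (1), $D(\boldsymbol y)=\mathcal E$. The same argument gives $D(\boldsymbol y)=\mathcal I$, so $\mathcal E=\mathcal I$. ∎

Fix a family $\mathcal A$ of candidates, a baseline $\boldsymbol\Delta^0\in\mathbb R^k$ and $c\in\mathbb R$. In *scenario $\mathcal E$*, the effect vector is $\boldsymbol\Delta^0+c\mathbf 1_{\mathcal E}/p_{\mathcal E}$. Every scenario thus adds $c$ to the overall effect, and the scenarios differ in which patients receive the addition. Let $\pi_{\mathcal E}(D)$ be the probability of selecting $\mathcal E$ in scenario $\mathcal E$, and let $\boldsymbol\pi(D)=(\pi_{\mathcal E}(D))_{\mathcal E\in\mathcal A}$.

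**Theorem 2.**

*(i) For every $D\in\mathcal D$ and every $n_1$, $\boldsymbol\pi(D)\in\mathcal M(\mathcal A)$.*

*(ii) Let $c>0$. For each packing $\mathcal P\subseteq\mathcal A$, there is a rule $D\in\mathcal D$ for which $\boldsymbol\pi(D)$ tends to the indicator vector of $\mathcal P$ as $n_1\to\infty$. Hence every point of $\mathcal M(\mathcal A)$ is attained in the limit if the rule may be drawn at random before the trial.*

*Proof.* (i) The error vector $\boldsymbol\varepsilon=\boldsymbol X_{\mathcal K,1}-\boldsymbol\Delta$ has the same distribution in all scenarios. Therefore $\boldsymbol\pi(D)$ is the expectation of
$$\Big(\mathbb 1\{D(\boldsymbol\Delta^0+\boldsymbol\varepsilon+c\mathbf 1_{\mathcal E}/p_{\mathcal E})=\mathcal E\}\Big)_{\mathcal E\in\mathcal A}.$$
By Lemma 1, this random vector is always the indicator vector of a packing.

(ii) If $\mathcal P$ is empty, always stop. Otherwise select the $\mathcal I\in\mathcal P$ that maximises $p_{\mathcal I}(X_{\mathcal I,1}-\Delta^0_{\mathcal I})$. This rule is in $\mathcal D$ by Section 3.1. In scenario $\mathcal E\in\mathcal P$, the statistic tends in probability to $c$ for $\mathcal I=\mathcal E$ and to zero for the other members of $\mathcal P$. Sets outside $\mathcal P$ are never selected. ∎

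For $c>0$ the scenarios are distinct, so an unrestricted rule can make every $\pi_{\mathcal E}$ tend to one. Within $\mathcal D$, the probabilities for pairwise overlapping candidates sum to at most one, which is achieved by guessing.

**Corollary 3.** *Let $p_m=1/k$. Suppose that the effect is $\delta>0$ in an unknown set of $s$ subpopulations and zero elsewhere. For every $D\in\mathcal D$ and every $n_1$, the probability of selecting that set, averaged over its possible positions, is at most*
$$\lfloor k/s\rfloor\Big/\binom ks .$$
*Some rule in $\mathcal D$ attains this value as $n_1\to\infty$.*

*Proof.* Apply Theorem 2 with $\boldsymbol\Delta^0=\mathbf 0$ and $c=\delta s/k$. The largest packing of sets of size $s$ has $\lfloor k/s\rfloor$ members. ∎

The bound is $1/3$ when two of three subpopulations benefit, and $1/126$ when five of ten do.

Theorem 2 also restricts the behaviour of a rule at a single parameter value. Define
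$$\lambda_c(w,p)=\exp\{cw/p-c^2/(2p)\}.$$

**Corollary 4.** *For $D\in\mathcal D$, any $\boldsymbol\Delta$, any $c\in\mathbb R$ and any integer $j\ge1$,*
$$\mathbb E\big[p_D\,\lambda_c(W_D,p_D)\,\mathbb 1\{D\neq\varnothing\}\big]\le1,\tag{3}$$
$$\mathbb E\big[\lambda_c(W_D,p_D)\,\mathbb 1\{p_D>1/(j+1)\}\big]\le j.\tag{4}$$

*Proof.* The stage 1 likelihood ratio of $\boldsymbol\Delta+\tau c\mathbf 1_{\mathcal E}/p_{\mathcal E}$ to $\boldsymbol\Delta$ is $\lambda_c(W_{\mathcal E},p_{\mathcal E})$. Hence $\mathbb E[\lambda_c(W_{\mathcal E},p_{\mathcal E})\mathbb 1\{D=\mathcal E\}]=\pi_{\mathcal E}(D)$, with baseline $\boldsymbol\Delta$ and addition $\tau c$. Now apply Theorem 2(i) to the family of all non-empty sets. The prevalences in a packing sum to at most one, and at most $j$ of them exceed $1/(j+1)$. ∎

### 4.2 Expected gain from enrichment

Theorem 2 concerns exact identification in particular scenarios. A similar limitation holds for generic effects when partial success is rewarded. For a threshold of clinical relevance $\Delta_*$, define the expected gain
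$$\mathcal G(D)=\mathbb E\sum_{m\in D}p_m(\Delta_m-\Delta_*),$$
where the expectation is over both the effects and the data. Let $\mathcal G^*$ be its maximum over all selection rules.

**Theorem 5.** *Let $p_m=1/k$, and let the $\Delta_m$ be independent $N(\Delta_*,\omega^2)$ with $\omega>0$. For every $k$ and $n_1$,*
$$\frac1{\sqrt k}\le\sup_{D\in\mathcal D}\frac{\mathcal G(D)}{\mathcal G^*}\le\frac{2\sqrt{\pi/e}}{\sqrt k}<\frac{2.16}{\sqrt k}.$$
*The value $1/\sqrt k$ is achieved without enrichment, by continuing with the overall population if $X_{\mathcal K,1}>\Delta_*$ and stopping otherwise.*

*Proof.* Marginally, the variables $\xi_m=(X_{m,1}-\Delta_*)/\sqrt{\omega^2+k\tau^2}$ are independent and standard normal. The posterior mean of $\Delta_m-\Delta_*$ is $\beta\xi_m$, where $\beta=\omega^2/\sqrt{\omega^2+k\tau^2}$. Thus
$$\mathcal G(D)=\frac\beta k\,\mathbb E\sum_{m\in D}\xi_m .$$
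The optimal rule selects $\{m:\xi_m>0\}$, so $\mathcal G^*=\beta/\sqrt{2\pi}$.

The marginal distribution of the data is the stage 1 model with all effects equal to $\Delta_*$ and with $\tau^2$ replaced by $\tau^2+\omega^2/k$. In that model $W_{\mathcal E}=k^{-1/2}\sum_{m\in\mathcal E}\xi_m$, so
$$\mathcal G(D)/\mathcal G^*=\sqrt{2\pi/k}\;\mathbb E[W_D].$$
For $c>0$, the inequality $u\le e^{u-1}$ with $u=c(w-c/2)/p$ gives
$$w\le\frac c2+\frac{p\,\lambda_c(w,p)}{ec}.$$
By (3), $\mathbb E[W_D]\le c/2+1/(ec)$, which equals $\sqrt{2/e}$ at $c=\sqrt{2/e}$. This proves the upper bound. The rule without enrichment belongs to $\mathcal D$ and has $\mathbb E[W_D]=1/\sqrt{2\pi}$. ∎

### 4.3 Worst-case error of the maximum likelihood estimator

We next ask how far a rule in $\mathcal D$ can distort the naive analysis. Fix $\rho$ and a minimum prevalence $p_0\in(0,1)$, and define
$$\alpha(t)=\sup\ \Pr\nolimits_{\boldsymbol\Delta}(p_D\ge p_0,\ Z_D>t).$$
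The supremum is over all $k$, all prevalences, all $\boldsymbol\Delta$ and all $D\in\mathcal D$. Thus $\alpha(t)$ is the largest overall probability of selecting a population of prevalence at least $p_0$ whose naive lower confidence limit $X_{\mathcal E}-tv_{\mathcal E}$ exceeds the true effect.

Over unrestricted rules, this supremum is one for every $t$. To see this, take $\boldsymbol\Delta=\mathbf 0$ and select the best $\lceil p_0k\rceil$ of $k$ equally prevalent subpopulations. Then $W_D/\sqrt k$ tends in probability to $\phi(\Phi^{-1}(p_0))>0$.

**Theorem 6.** *Let $N=\lfloor1/p_0\rfloor$ and*
$$\ell(p)=\sqrt{p/\rho}+\arctan\sqrt{p/\rho},\qquad\kappa=\sum_{j=1}^N\{\ell(1/j)-\ell(p_0)\}.$$
*For every $t>0$,*
$$\alpha(t)\le\frac{\kappa}{2\pi}\,e^{-t^2/2}+N(N+1)\sqrt{2+1/\rho}\;\frac{\phi(t)}t.\tag{5}$$
*The leading term is exact:*
$$\lim_{t\to\infty}e^{t^2/2}\alpha(t)=\frac{\kappa}{2\pi}.$$

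*Proof.* We outline the argument here and give it in full in Appendix A.1.

1. We bound the conditional error probability given stage 1 by a mixture of the likelihood ratios $\lambda_c$, in the manner of Robbins and Siegmund (1970). One mixture serves all prevalences $p$ with the same value of $\lfloor1/p\rfloor$.
2. Integrating (4) against these mixtures gives (5).
3. For the lower bound, we combine the three kinds of rule in Section 3.1. The overall mean determines a number of equal blocks, the best block is picked, and that block is trimmed along a chain. We evaluate this rule by a mixture change of measure, a device used for scan statistics by Siegmund and Yakir (2000). ∎

### 4.4 Rules for which the closed-form estimator remains valid

It remains to decide whether the limits on selection are forced by the estimator (2) itself. Let
$$\boldsymbol R=(X_{m,1}-X_{\mathcal E,1})_{m\in\mathcal E}$$
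be the vector of stage 1 contrasts within $\mathcal E$.

**Theorem 7.** *Let $D$ be any selection rule, and let $\mathcal E\ne\varnothing$ be selected with positive probability. Let $L<U$ be Borel functions of $\boldsymbol X_{\mathcal E',1}$ with values in $[-\infty,\infty]$. The estimator (2) is unbiased for $\Delta_{\mathcal E}$ given $D=\mathcal E$, for all $\boldsymbol\Delta\in\mathbb R^k$, if and only if there is a Borel set $H$ such that, up to a null set,*
$$\{D=\mathcal E\}=\{L<X_{\mathcal E,1}<U\}\cap\{(\boldsymbol R,\boldsymbol X_{\mathcal E',1})\in H\}.\tag{6}$$
*In that case (2) is the UMVCUE.*

*Proof.* The details are in Appendix A.2.

1. For any rule, the UMVCUE is the MLE minus a multiple of the logarithmic derivative of a Gaussian smoothing of the selection region.
2. By completeness, (2) is unbiased exactly when it equals this estimator. This happens exactly when the smoothed region factorises appropriately.
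3. Gaussian smoothing is injective, so this factorisation is equivalent to (6). ∎

Contrasts may therefore decide whether $\mathcal E$ is eligible, provided that they do not move its thresholds. The rule $D_\eta$ satisfies (6) for every $\mathcal E$. If $\boldsymbol\Delta=\delta\mathbf 1_{\mathcal E}$ with $\delta>\max(\Delta_*,\eta)$, it selects $\mathcal E$ with probability tending to one as $n_1\to\infty$. It thus escapes the bound of Corollary 3 while keeping the estimator (2).

Some restriction remains. Take $k=2$ and $p_1=p_2$, and suppose that (6) holds for $\mathcal E=\mathcal K$. Then $\Pr_{\boldsymbol\Delta}(D=\mathcal K)$ is a product of two probabilities, one depending on $\Delta_1+\Delta_2$ and the other on $\Delta_1-\Delta_2$. Consequently,
$$\Pr\nolimits_{(3,-1)}(D=\mathcal K)\ \ge\ \Pr\nolimits_{(1,1)}(D=\mathcal K)\,\Pr\nolimits_{(5,1)}(D=\mathcal K).$$
No sequence of such rules can consistently select $\{m:\Delta_m>0\}$ at all three parameter values.

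## 5 Worked Example

Consider two binary biomarkers, A and B, which define four subpopulations of prevalence $1/4$. Subpopulation 1 is positive for both, 2 for A only, 3 for B only, and 4 for neither. The candidates are the A-positive set $\{1,2\}$ and the B-positive set $\{1,3\}$. Suppose that $\sigma=1$, and that the effect is $0.5$ in one candidate and zero outside it. We compare three approaches by their probability of correct selection, averaged over the two scenarios.

By Theorem 2, this average is at most $1/2$ for every rule in $\mathcal D$. Always selecting $\{1,2\}$ attains the bound.

By the Neyman–Pearson lemma, the best unrestricted rule selects the candidate with the larger stage 1 mean. It is correct with probability $\Phi(0.5\sqrt{n_1/32})$.

For a rule of the form (6), select $\{1,2\}$ if
$$X_{\{1,2\},1}>X_{3,1}+0.2\quad\text{and}\quad X_{2,1}-X_{1,1}>-0.4 .$$
Select $\{1,3\}$ if the same conditions hold with indices 2 and 3 exchanged, and stop otherwise. The two selection events are disjoint, since the first implies $X_{2,1}>X_{3,1}$ and the second implies the reverse. The two displayed conditions are independent, so the rule is correct with probability
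$$\Phi\big(0.3\sqrt{n_1/24}\big)\,\Phi\big(0.4\sqrt{n_1/32}\big).$$
When $\{1,2\}$ is selected, the UMVCUE is (2) with $L=X_{3,1}+0.2$ and $U=\infty$.

| Rule | $n_1=200$ | $n_1=400$ | $n_1=800$ |
|---|---|---|---|
| Best rule in $\mathcal D$ | 0.500 | 0.500 | 0.500 |
| The rule of the form (6) | 0.679 | 0.820 | 0.937 |
| Best unrestricted rule | 0.894 | 0.961 | 0.994 |

*Table 1: Average probability of correct selection, calculated from the expressions in the text.*

To illustrate Theorem 6, take $n_1=n_2$ and $p_0=1/4$, so that $\kappa=1.318$. The right side of (5) is below $0.025$ at $t=3.23$. Now consider any rule in $\mathcal D$ that either stops or retains at least a quarter of the population. However finely the population is divided, the limit $X_{\mathcal E}-3.23\,v_{\mathcal E}$ exceeds the selected effect with overall probability below $2.5\%$. At this value of $t$ the second term of (5) dominates, and we do not claim that $3.23$ is the smallest valid multiplier.

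## 6 Discussion

The partition condition (1) is a strong restriction when candidate populations overlap. Within $\mathcal D$ one can pick among disjoint candidates, or look for the largest member of a fixed chain whose average effect passes a threshold. One cannot learn which of several overlapping candidates carries a given total benefit, whatever the sample size. For trials with that aim, Theorem 7 identifies the additional freedom that is available without changing the estimator.

Theorems 2, 5 and 6 concern the class defined for point estimation by Li et al. (2026a). The class used for confidence intervals by Li et al. (2026b) only requires thresholds that are independent of $X_{\mathcal E,1}$. Such thresholds may depend on the contrasts, so our bounds do not apply to that class. Conditionally unbiased estimation also remains possible for any rule, by the expression in Appendix A.2, although it generally involves a multivariate integral.

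Two quantitative questions are left open. Theorem 5 determines the attainable gain only up to a factor of $2.16$. Theorem 6 is exact as $t\to\infty$, using partitions that become finer as $t$ grows, and it does not determine $\alpha(t)$ at conventional levels.

## References

Cheng, N., Spector, A., and Janson, L. (2025). Chiseling: powerful and valid subgroup selection via interactive machine learning. arXiv:2509.19490.

Cohen, A. and Sackrowitz, H. B. (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters*, 8:273–278.

Graf, A. C., Bauer, P., Glimm, E., and Koenig, F. (2014). Maximum type 1 error rate inflation in multiarmed clinical trials with adaptive interim sample size modifications. *Biometrical Journal*, 56:614–630.

Kimani, P. K., Todd, S., and Stallard, N. (2015). Estimation after subpopulation selection in adaptive seamless trials. *Statistics in Medicine*, 34:2581–2601.

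Kimani, P. K., Todd, S., Renfro, L. A., and Stallard, N. (2018). Point estimation following two-stage adaptive threshold enrichment clinical trials. *Statistics in Medicine*, 37:3179–3196.

Lehmann, E. L. and Casella, G. (1998). *Theory of Point Estimation*, 2nd edition. Springer.

Li, E., Stallard, N., Glimm, E., and Kimani, P. K. (2026a). Unbiased estimation in two-stage adaptive enrichment designs. arXiv:2605.06590.

Li, E., Stallard, N., Glimm, E., Magirr, D., and Kimani, P. K. (2026b). Confidence intervals for two-stage adaptive designs with subpopulation selection. arXiv:2603.13583.

Miller, R. and Siegmund, D. (1982). Maximally selected chi square statistics. *Biometrics*, 38:1011–1016.

Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. *Biometrics*, 51:1315–1324.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41:1410–1429.

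Rosenblum, M. (2013). Confidence intervals for the selected population in randomized trials that adapt the population enrolled. *Biometrical Journal*, 55:322–340.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS*, 1232–1240.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli*, 6:191–213.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Annals of Statistics*, 46:679–710.

Zuyev, S. (1999). Stopping sets: gamma-type results and hitting properties. *Advances in Applied Probability*, 31:355–366.

## A Appendix

### A.1 Proof of Theorem 6

On $\{D=\mathcal E\}$ we have $Z_{\mathcal E}=(W_{\mathcal E}+\sqrt\rho\,\zeta)/\sqrt{p_{\mathcal E}+\rho}$, where $\zeta$ is standard normal given stage 1. The conditional probability that $Z_D>t$ is therefore $A(W_D,p_D)$, where
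$$A(w,p)=\bar\Phi\Big(\frac{t\sqrt{p+\rho}-w}{\sqrt\rho}\Big).$$
Define
$$\gamma(p)=\frac p{\sqrt{p+\rho}},\qquad g(p)=\sqrt{\frac1p+\frac1\rho}.$$
The function $g$ is decreasing, and differentiation gives
$$\gamma'(p)=\frac{p+2\rho}{2(p+\rho)^{3/2}}>0,\qquad g(p)\gamma'(p)=\frac{p+2\rho}{2(p+\rho)\sqrt{p\rho}}=\ell'(p).\tag{7}$$

For $j=1,\dots,N$, put $a_j=\max\{p_0,1/(j+1)\}$ and $b_j=1/j$. Every $p\ge p_0$ with $\lfloor1/p\rfloor=j$ lies in $[a_j,b_j]$. Summation by parts gives
$$\kappa=\sum_{j=1}^Nj\,\{\ell(b_j)-\ell(a_j)\}.\tag{8}$$

**Upper bound.** For $y>0$ we have $\phi(u)\le(2\pi)^{-1/2}e^{y^2/2-uy}$ for all $u$. Integrating over $u>x$ gives
$$\bar\Phi(x)\le\frac{e^{y^2/2-xy}}{y\sqrt{2\pi}}\qquad(x\in\mathbb R).$$
With $y=t\sqrt{\rho/(p+\rho)}$, this yields
$$A(w,p)\le\frac{\phi(t)}t\,\sqrt p\;g(p)\,\lambda_{t\gamma(p)}(w,p).\tag{9}$$
The index of the likelihood ratio in (9) depends on $p$, whereas (4) requires a fixed index. We remove this dependence by mixing.

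Let $f(c)=\exp\{-(c-\mu)^2/(2p)\}$, and let $c_1\le c_0\le c_2$. We claim that
$$f(c_0)\le f(c_1)+f(c_2)+\frac1{\sqrt{2\pi p}}\int_{c_1}^{c_2}f(c)\,\mathrm dc.\tag{10}$$
If $\mu\notin(c_1,c_2)$, then $f$ is monotone on $[c_1,c_2]$ and (10) is immediate. Otherwise, the last term equals
$$1-\bar\Phi\{(\mu-c_1)/\sqrt p\}-\bar\Phi\{(c_2-\mu)/\sqrt p\}.$$
Since $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, the right side of (10) is then at least one. This proves the claim.

Define $G$ by $G(t\gamma(u))=g(u)$ for $u>0$. Its logarithmic derivative at $t\gamma(u)$ is
$$-\frac{\rho\sqrt{u+\rho}}{t\,u\,(u+2\rho)},$$
which increases with $u$. Hence $G$ is log-convex.

Fix $j$ and $p\in[a_j,b_j]$, and set $c_0=t\gamma(p)$, $c_1=t\gamma(a_j)$ and $c_2=t\gamma(b_j)$. Let $\theta=(\log G)'(c_0)$. By log-convexity,
$$\widetilde G(c):=G(c_0)e^{\theta(c-c_0)}\le G(c).$$
As a function of $c$, the product $\widetilde G(c)\lambda_c(w,p)$ is a positive multiple of $f$ with $\mu=w+\theta p$. We apply (10) to this product, use $\widetilde G\le G$, and multiply by $\sqrt p$. The endpoint coefficients satisfy
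$$\sqrt p\,G(c_2)\le\sqrt p\,G(c_1)\le\sqrt{b_j/a_j+b_j/\rho}\le\sqrt{2+1/\rho}.$$
Combining this with (9), we obtain
$$A(w,p)\le\frac{\phi(t)}t\Big[\sqrt{2+1/\rho}\,\{\lambda_{c_1}(w,p)+\lambda_{c_2}(w,p)\}+\frac1{\sqrt{2\pi}}\int_{c_1}^{c_2}G(c)\lambda_c(w,p)\,\mathrm dc\Big].$$

Here $c_1$, $c_2$ and $G$ do not depend on $w$ or $p$. By (7), $\int_{c_1}^{c_2}G(c)\,\mathrm dc=t\{\ell(b_j)-\ell(a_j)\}$. Inequality (4) and Tonelli's theorem now give
$$\Pr(p_D\ge p_0,\ \lfloor1/p_D\rfloor=j,\ Z_D>t)\le2j\sqrt{2+1/\rho}\,\frac{\phi(t)}t+\frac{e^{-t^2/2}}{2\pi}\,j\,\{\ell(b_j)-\ell(a_j)\}.$$
Summing over $j$ and using (8) proves (5).

**Lower bound: the rule.** We use only those $j$ with $a_j<b_j$, since the others contribute nothing to (8). For each $t$, choose a finite grid $\Gamma_j\subset(a_j,b_j]$ containing $b_j$, such that consecutive points of $\Gamma_j\cup\{a_j\}$ differ by at most $t^{-2}$. Identify the population with $(0,1]$, and define the candidates
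$$\mathcal E_{ji}(p)=\Big(\frac{i-1}j,\ \frac{i-1}j+p\Big],\qquad1\le i\le j,\quad p\in\Gamma_j .$$
Different triples $(j,i,p)$ give different sets, because the length determines $j$ and the left endpoint then determines $i$.

The endpoints of the candidates cut $(0,1]$ into finitely many intervals. We take these as the subpopulations, with prevalence equal to length, and set $\boldsymbol\Delta=\mathbf 0$. In the rest of the proof, $W_{\mathcal I}$ denotes the statistic $p_{\mathcal I}X_{\mathcal I,1}/\tau$. Under $\boldsymbol\Delta=\mathbf 0$ we may write $W_{(x,y]}=B(y)-B(x)$, where $B$ is a standard Brownian motion that does not depend on $t$.

The rule has three steps.

1. Find the $j$ with $t\gamma(a_j)<W_{\mathcal K}\le t\gamma(b_j)$.
2. Take the smallest $i\le j$ that maximises $W_{\mathcal E_{ji}(b_j)}$.
3. Select $\mathcal E_{ji}(p)$ for the largest $p\in\Gamma_j$ with $W_{\mathcal E_{ji}(p)}\ge t\gamma(p)$.

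The trial stops if step 1 or step 3 has no solution. The event of selecting a given candidate is an intersection of linear inequalities, each involving only sets that contain the candidate or are disjoint from it. By Section 3.1 the rule belongs to $\mathcal D$. Every candidate has prevalence at least $p_0$.

**Lower bound: change of measure.** Since $\int_{\mathbb R}\lambda_c(w,p)\,\mathrm dc=\sqrt{2\pi p}\,e^{w^2/(2p)}$, we have
$$A(w,p)=h(w,p)\int_{\mathbb R}\lambda_c(w,p)\,\mathrm dc,\qquad h(w,p)=\frac{A(w,p)\,e^{-w^2/(2p)}}{\sqrt{2\pi p}}.$$
For each candidate $\mathcal E$, it follows that
$$\Pr\nolimits_{\mathbf 0}(D=\mathcal E,\ Z_{\mathcal E}>t)=\int_{\mathbb R}\mathbb E_{\tau c\mathbf 1_{\mathcal E}/p_{\mathcal E}}\big[h(W_{\mathcal E},p_{\mathcal E})\mathbb 1\{D=\mathcal E\}\big]\,\mathrm dc .$$
By (1), the quantity in brackets depends only on $(X_{\mathcal E,1},\boldsymbol X_{\mathcal E',1})$. The distribution of this vector is unchanged if the effect vector is replaced by $\tau c\mathbf 1_{\{m\}}/p_m$ for any $m\in\mathcal E$.

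For the chain $\mathcal C_{ji}=\{\mathcal E_{ji}(p):p\in\Gamma_j\}$, let $m$ be the subpopulation with left endpoint $(i-1)/j$. It belongs to every member of the chain. Write $\mathbb E_{jiu}$ for expectation under the effect vector $\tau c\mathbf 1_{\{m\}}/p_m$ with $c=t\gamma(u)$. In the Brownian representation, this adds $t\gamma(u)$ to $W_{\mathcal I}$ whenever $m\in\mathcal I$.

We sum over the candidates and restrict the range of $c$. This gives
$$\alpha(t)\ge\sum_j\sum_{i=1}^j\int_{a_j}^{b_j}\mathbb E_{jiu}\big[t\,h(W_D,p_D)\mathbb 1\{D\in\mathcal C_{ji}\}\big]\,\gamma'(u)\,\mathrm du.\tag{11}$$

**Lower bound: passage to the limit.** Fix $j$, $i$, $u\in(a_j,b_j)$ and a continuous path $B$, and let $t\to\infty$. Since $W_{\mathcal K}=B(1)+t\gamma(u)$, step 1 eventually returns $j$. The statistic of block $i$ tends to infinity while those of the other blocks stay bounded, so step 2 eventually returns $i$.

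Step 3 then looks for the largest grid point at which
$$d(p)=B\Big(\frac{i-1}j+p\Big)-B\Big(\frac{i-1}j\Big)+t\{\gamma(u)-\gamma(p)\}$$
is non-negative. For any small $\epsilon>0$, eventually $d>0$ on $[a_j,u-\epsilon]$ and $d<0$ on $[u+\epsilon,b_j]$. Thus $D\in\mathcal C_{ji}$ eventually, and $p_D\to u$.

At the next grid point $p^+>p_D$ we have $d(p^+)<0$. Therefore
$$0\le d(p_D)\le d(p_D)-d(p^+)\le\sup_{|x-y|\le t^{-2}}|B(x)-B(y)|+t^{-1}\max_{[p_0,1]}\gamma'\longrightarrow0,$$
where the supremum is over $x,y\in[0,1]$.

It remains to evaluate $h$. For $w=t\gamma(p)+d$, the argument of $\bar\Phi$ in $A(w,p)$ is $x=t\sqrt{\rho/(p+\rho)}-d/\sqrt\rho$. Expanding the squares gives $x^2+w^2/p=t^2+g(p)^2d^2$, so
$$t\,e^{t^2/2}h(w,p)=\frac{t\,\bar\Phi(x)}{\phi(x)}\cdot\frac{e^{-g(p)^2d^2/2}}{2\pi\sqrt p}.$$
As $t\to\infty$ with $p\to u$ and $d\to0$, we have $x\to\infty$ and $x\bar\Phi(x)/\phi(x)\to1$. The expression therefore tends to $g(u)/(2\pi)$.

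Multiply (11) by $e^{t^2/2}$ and apply Fatou's lemma in $(u,B)$. By (7) and (8),
$$\liminf_{t\to\infty}e^{t^2/2}\alpha(t)\ge\sum_jj\int_{a_j}^{b_j}\frac{g(u)\gamma'(u)}{2\pi}\,\mathrm du=\frac{\kappa}{2\pi}.$$
Together with (5), this proves the theorem. ∎

### A.2 Proof of Theorem 7

Given $D=\mathcal E$, the density of the data is the indicator of selection multiplied by a product of normal densities and a normalising constant. This is an exponential family with natural statistic
$$T=\big((X_m)_{m\in\mathcal E},\ \boldsymbol X_{\mathcal E',1}\big),\qquad X_m=\frac{r_{\mathcal E}X_{m,1}+X_{m,2}}{1+r_{\mathcal E}}.$$
Its natural parameter ranges over $\mathbb R^k$, so $T$ is complete and sufficient (Lehmann and Casella, 1998, Chapter 1, Theorem 6.22). The estimator $X_{\mathcal E,2}$ is conditionally unbiased and has finite variance. The UMVCUE is therefore $\mathbb E[X_{\mathcal E,2}\mid T,D=\mathcal E]$, and it is almost surely the only conditionally unbiased function of $T$. The next calculation is a standard Rao–Blackwellisation; compare Tian and Taylor (2018).

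Imagine that the stage 2 data for $\mathcal E$ are generated whatever the interim decision. Given $T$, the differences $X_{m,1}-X_m$ for $m\in\mathcal E$ are then independent $N(0,\varsigma^2p_{\mathcal E}/p_m)$. These variances are inversely proportional to the prevalences, so $X_{\mathcal E,1}$ and $\boldsymbol R$ are independent given $T$.

Given $T$, the mean $X_{\mathcal E,1}$ is $N(X_{\mathcal E},\varsigma^2)$. The vector $\boldsymbol R$ is normal with mean $\bar{\boldsymbol R}=(X_m-X_{\mathcal E})_{m\in\mathcal E}$. Its covariance is fixed and non-singular on
$$V=\Big\{\boldsymbol y\in\mathbb R^{\mathcal E}:\sum_{m\in\mathcal E}p_my_m=0\Big\}.$$
Let $\psi$ be the corresponding centred density on $V$, and let $\phi_\varsigma$ be the $N(0,\varsigma^2)$ density. If $|\mathcal E|=1$, then $V$ is a point, to which we give unit mass.

For a value $\boldsymbol z$ of $\boldsymbol X_{\mathcal E',1}$, let $C_{\boldsymbol z}\subseteq\mathbb R\times V$ be the set of values of $(X_{\mathcal E,1},\boldsymbol R)$ at which $\mathcal E$ is selected. Define
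$$q_{\boldsymbol z}(x,\boldsymbol w)=\iint_{C_{\boldsymbol z}}\phi_\varsigma(u-x)\,\psi(\boldsymbol y-\boldsymbol w)\,\mathrm du\,\mathrm d\boldsymbol y,\qquad a_{\boldsymbol z}(x)=\int_{L(\boldsymbol z)}^{U(\boldsymbol z)}\phi_\varsigma(u-x)\,\mathrm du .$$
Call $\boldsymbol z$ *active* if $C_{\boldsymbol z}$ has positive measure. Given selection, $\boldsymbol z$ is almost surely active. For active $\boldsymbol z$, the function $q_{\boldsymbol z}$ is smooth and positive. Hence $(X_{\mathcal E},\bar{\boldsymbol R})$ has a positive density given $\boldsymbol z$ and the selection.

We have $X_{\mathcal E,2}=X_{\mathcal E}-r_{\mathcal E}(X_{\mathcal E,1}-X_{\mathcal E})$ and $r_{\mathcal E}\varsigma^2=v_{\mathcal E}^2$. Differentiating under the integral shows that the UMVCUE is
$$X_{\mathcal E}-v_{\mathcal E}^2\,\partial_x\log q_{\boldsymbol z}(X_{\mathcal E},\bar{\boldsymbol R}).$$
The estimator (2) equals $X_{\mathcal E}-v_{\mathcal E}^2\,\partial_x\log a_{\boldsymbol z}(X_{\mathcal E})$, which is also a function of $T$. By completeness and continuity, (2) is conditionally unbiased if and only if, for almost every active $\boldsymbol z$,
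$$q_{\boldsymbol z}(x,\boldsymbol w)/a_{\boldsymbol z}(x)\ \text{ does not depend on }x.\tag{12}$$
When this holds, (2) is the UMVCUE.

If (6) holds, the double integral defining $q_{\boldsymbol z}$ factorises and (12) follows.

Conversely, suppose that (12) holds. Define
$$\chi_{\boldsymbol z}(\boldsymbol y)=\frac1{a_{\boldsymbol z}(0)}\int\mathbb 1_{C_{\boldsymbol z}}(u,\boldsymbol y)\,\phi_\varsigma(u)\,\mathrm du .$$
This function is jointly Borel, and it is bounded for each $\boldsymbol z$. By (12),
$$q_{\boldsymbol z}(x,\boldsymbol w)=a_{\boldsymbol z}(x)\,\frac{q_{\boldsymbol z}(0,\boldsymbol w)}{a_{\boldsymbol z}(0)}=\iint\mathbb 1\{L(\boldsymbol z)<u<U(\boldsymbol z)\}\,\chi_{\boldsymbol z}(\boldsymbol y)\,\phi_\varsigma(u-x)\,\psi(\boldsymbol y-\boldsymbol w)\,\mathrm du\,\mathrm d\boldsymbol y$$
for all $(x,\boldsymbol w)$. The normal location family on $\mathbb R\times V$ is complete, so
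$$\mathbb 1_{C_{\boldsymbol z}}(u,\boldsymbol y)=\mathbb 1\{L(\boldsymbol z)<u<U(\boldsymbol z)\}\,\chi_{\boldsymbol z}(\boldsymbol y)$$
for almost every $(u,\boldsymbol y)$. The same identity holds for inactive $\boldsymbol z$, where both sides vanish almost everywhere. Since $L<U$, the function $\chi_{\boldsymbol z}$ takes only the values 0 and 1 outside a null set. Hence (6) holds with $H=\{(\boldsymbol y,\boldsymbol z):\chi_{\boldsymbol z}(\boldsymbol y)=1\}$. ∎
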